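# Constraint-based causal discovery with overlapping time series datasets is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constraint-based causal discovery for a stationary multivariate time series when different datasets record different subvectors and further series may be latent. For finitely many variables, the simple tIOD algorithm of Bang and Didelez lists the equivalence classes that fit all datasets and a known time order. They suggest extending it to time series. We show that no sound and complete extension exists in general. For a fixed design of two datasets on eight series, it is undecidable whether the marginal independence models have a joint graph. Even when they come from a given true graph, it is undecidable whether they establish or exclude a specified causal relation, and the compatible PAGs on a fixed time window cannot be computed. With three datasets, undecidability already arises from conditioning sets of bounded size. Bounding the maximal lag does not restore decidability, nor does bounding the number of latent series. Bounding both does, as does restricting the marginal models to a finite window.

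**Keywords:** Causal discovery, overlapping datasets, time series graphs, latent variables, undecidability

## 1. Introduction

This paper asks whether an algorithm can extract all the causal information contained in the independence models of several overlapping time series datasets. Each dataset records some of the component series, so that certain pairs of series are never observed together.

For finitely many variables the answer is yes. The IOD algorithm (Tillman and Spirtes, 2011) returns all partial ancestral graphs (PAGs) that reproduce the marginal independence models. Bang and Didelez (2025) add a known time order, which gives the tiered IOD (tIOD) algorithm. Their aim is to learn causal pathways across long periods of time, and they close by proposing a version of the tIOD for time series.

Time series might seem the most favourable case. The time order is known, and stationarity means that one finite pattern of edges repeats forever. We show that this repetition is the obstacle. The lags at which one series affects another can form a set that no dataset reveals. By stationarity, the same set acts at every time point, so a single independence statement constrains infinitely many pairs of its elements. Such constraints can describe the run of a Turing machine.

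Consequently, every sound algorithm that always terminates must miss some causal relations that the datasets imply. This holds with perfect independence information and with as few as two datasets.

### 1.1 Related work

Methods for overlapping datasets use enumeration, constraint solvers or integer programming (Tillman and Spirtes, 2011; Triantafillou and Tsamardinos, 2015; Nair et al., 2024; Keret et al., 2026). They search a finite set of graphs, so the only obstacle to completeness is running time. The same is true of the recent NP-hardness result for background knowledge with latent variables (arXiv:2612.24476). Zhang and Takahashi (2026) combine incomplete time series recordings through their spectra.

For a single time series dataset there are several versions of the FCI algorithm (Entner and Hoyer, 2010; Malinsky and Spirtes, 2018; Gerhardus and Runge, 2020). Closest to our question are three results that reduce an infinite time series graph to a finite object. Gerhardus (2024) characterises the ancestral graphs that occur on a finite window, Gerhardus et al. (2023) compute them, and Jahn et al. (2025) decide the identifiability of effects from a finite segment. We show that no computable reduction of this kind exists for the integration of overlapping datasets.

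The implication problem for probabilistic conditional independence is undecidable (Li, 2023; Kühne and Yashfe, 2022). That problem ranges over all distributions, whereas ours involves only graphical separation.

Our proofs use the classical encoding of computations by tiles (Wang, 1961; Berger, 1966). Equations between sets of numbers are also known to simulate computations (Jeż and Okhotin, 2014). We infer ancestors from separations as in Cooper (1997), and combine separations across datasets in the spirit of Tsamardinos et al. (2012). The new step is to build marginal models that force a computation into every joint graph, but can be written down without running it.

### 1.2 Overview

Section 2 sets up the problem, and Section 3 introduces an undecidable problem about sets of lags. Sections 4 and 5 contain the two main theorems. Section 6 identifies decidable cases, and Section 7 discusses scope and open questions. Graphical terminology is collected in Appendix A and all proofs in Appendix B.

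## 2. Overlapping time series

A series $V$ consists of nodes $V_t$, $t\in\mathbb Z$. For $L\subseteq\mathbb Z$ we write $V_L=\{V_t:t\in L\}$. An edge $V\to V'$ *at lag* $\ell$ stands for all edges $V_t\to V'_{t+\ell}$, and likewise for $V\leftrightarrow V'$. Sums and differences of sets of integers are elementwise, and $\mathbb N=\{0,1,\dots\}$.

**Definition 1 (Time series DAG).** A *ts-DAG* is an acyclic graph given by finitely many series and finitely many directed edges at non-negative lags.

Thus time is a tiered ordering, and the graph is invariant under time shifts. As in the oracle analysis of the tIOD, we identify conditional independence with separation, written $\alpha\perp\beta\mid\mathbf S$. The set $\mathbf S$ may be infinite, as is usual when one conditions on the history of a series (Eichler, 2012).

A *design* is a list $\mathbf V_1,\dots,\mathbf V_n$ of sets of series, one for each dataset. Let $\mathbf V$ be their union. Series outside $\mathbf V$ are *latent*.

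**Definition 2 (Integration).** Two ts-DAGs *agree on* $\mathbf V_i$ if they have the same separations among the nodes of the series in $\mathbf V_i$. Let the independence model of dataset $i$ be specified by a ts-DAG $\mathcal D_i$ containing $\mathbf V_i$. An *integration* is a ts-DAG that contains $\mathbf V$ and agrees with $\mathcal D_i$ on $\mathbf V_i$ for every $i$. If $\mathcal D_1=\dots=\mathcal D_n=\mathcal D$, we call $\mathcal D$ the *true graph*.

**Remark 3.** The algorithm receives a finite description of each entire marginal model. Our results are therefore not caused by the fact that an algorithm can only perform finitely many tests.

We describe ts-DAGs through their latent projections (Appendix A). A projection may have bidirected edges, and it may have edges at infinitely many lags.

**Example 1.** Let $\mathbf V_1=\{I,A,O,Y\}$ and $\mathbf V_2=\{O,C,Y\}$. Consider the edges

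- $I\to A$ and $O\to A$ at lag 1,
- $C\to Y$ at lags 1 and 2,
- $O\to C$ at all lags $\ge3$, and $C\leftrightarrow C$ at all non-zero lags,
- $A\to C$ at the lags in an eventually periodic set $X\subseteq\{2,3,\dots\}$.

The first dataset sees $X$ only through $X+\{1,2\}$. The second does not see it at all. Hence all sets $X$ that contain 2 and miss no two consecutive larger integers give the same marginal models.

Now remove $C\leftrightarrow C$ at lags $\pm1$ and let $X=\{2,4,6,\dots\}$. The second dataset shows $C_t\perp C_{t+1}\mid O_{\mathbb Z}$, which rules out two consecutive lags in $X$. Together with Lemmas 10 and 11 below, this implies that in every integration $A$ affects $C$ exactly at the positive even lags. One independence has determined infinitely many causal relations between two series that were never observed together.

## 3. Hidden lag sets

In Example 1, one dataset forces the hidden set $X$ to be dense, and the other forbids certain differences. We add one more unknown, a shift $v$, and also forbid these differences between $X$ and $X+v$.

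**Definition 4 (Lag problem).** Let $d\ge1$, $M=3d$ and $J=\{1,\dots,4d\}$. Let $F=-F$ be a finite set of non-zero integers, and let $U\subseteq\{2,3,\dots\}$.

- A set $X\subseteq U$ is *spanning* if $X+J=U+J$.
- A pair $(X,v)$ with $X\subseteq U$ and $v\in d+M\mathbb Z$ is *admissible* if neither $X-X$ nor $X+v-X$ meets $F$.
- A *solution* is an admissible pair in which $X$ is spanning.

Fix a universal Turing machine. We say that a word $\omega$ *halts* if this machine halts on input $\omega$.

**Proposition 5.** There are fixed $d$, $F$ and lags $\ell_0\ne\ell_1$ with the following property. From a word $\omega$ and a non-empty set $B\subseteq\{0,1\}$ one can compute an eventually periodic set $U=U(\omega,B)$ such that:

(a) Any two spanning sets $X,X'$ with $(X'-X)\cap F=\emptyset$ are equal. One can compute an eventually periodic spanning set $X^*$ with $(X^*-X^*)\cap F=\emptyset$.

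(b) Suppose that $b\in B$, and that $b=0$ or $\omega$ halts. Then there is a solution with $X$ eventually periodic, $\ell_b\in X$ and $v>0$. For $b=0$ it can be computed.

(c) In every solution, $X$ contains exactly one of $\ell_0,\ell_1$. If it contains $\ell_b$, then $b\in B$, and $b=0$ or $\omega$ halts.

The proof is in Appendix B.1. The set $X$ lists the successive configurations of a machine, and $v$ encodes the amount of tape used.

## 4. Two datasets

Our main result concerns the design
$$\mathbf V_1=\{I,A,W,O,Q,Y\},\qquad \mathbf V_2=\{R,C,O,Q,Y\}.$$

**Theorem 6.** For this design, none of the following tasks can be performed by an algorithm.

(i) Given $\mathcal D_1$ and $\mathcal D_2$, decide whether an integration exists.

(ii) Given a true graph, decide whether $A_0$ is an ancestor of $C_{\ell_0}$ in every integration.

(iii) Given a true graph, decide whether $A_0$ is an ancestor of $C_{\ell_1}$ in some integration.

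(iv) Given a true graph, list the PAGs of its integrations over the nodes of $\mathbf V$ at times $-1,\dots,\ell_0$.

This remains true if all ts-DAGs are required to have edges at lag 1 only. It also remains true if, instead, they are required to have at most $\kappa$ latent series, for a certain constant $\kappa$.

Task (iv) is what a sound and complete tIOD for time series would have to do, even if it reported its result on one fixed window only.

Appendix B.3 proves the theorem using the mixed graph $\mathcal G(X,v)$ of Table 1. Throughout, $P$ is a fixed multiple of $M$ with $P>\max F$.

**Table 1.** The graph $\mathcal G(X,v)$. Only the first two rows depend on $(X,v)$.

| Edges | Lags |
|---|---|
| $A\to C$ | $X$ |
| $A\leftrightarrow A$ | $\pm v$ |
| $I\to A,\ O\to A,\ R\to A,\ R\to R,\ W\to C$ | $1$ |
| $R\to W$ | $1,\dots,P$ |
| $W\to W$ | $P$ |
| $O\to C$ | $U+1$ |
| $C\to Y$ | $J$ |
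| $A\to Q$ | $M+M\mathbb N$ |
| $C\leftrightarrow C$ | $\mathbb Z\setminus(F\cup\{0\})$ |
| $C\leftrightarrow Q$ | $\mathbb Z$ |
| $Q\leftrightarrow Q$ | $P\mathbb Z\setminus\{0\}$ |

The series $I,A,O,C,Y$ act as in Example 1. The autoregressive series $R$ confounds all nodes of $A$, which hides $v$ from the first dataset. The series $W$ prevents $R$ from revealing $X$ to the second. Finally, $Q$ shows that $R$ does not explain all the autocorrelation of $A$. Some shift $v$ must therefore exist, although neither dataset shows its size.

**Remark 7.** Whenever the proof exhibits an integration, it matches the entire latent projection of each dataset. So Theorem 6 also holds if each dataset supplies its latent projection in place of its independence model. The difficulty does not come from unresolved edge marks within a dataset.

## 5. Tests of bounded order

The proof of Theorem 6 conditions on whole series. We now show that undecidability also arises from conditioning sets of bounded size, and for the most basic causal question.

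Two ts-DAGs *agree up to order* $k$ on $\mathbf V_i$ if they have the same separations there with $|\mathbf S|\le k$. A series *causes* another if one of its nodes is an ancestor of a node of the other. Consider the design
$$\mathbf V_1=\{I,E,Z,A,O,Y\},\quad \mathbf V_2=\{E,A',O',Y'\},\quad \mathbf V_3=\{O,C,Y,O',C',Y'\}.$$

**Theorem 8.** For this design it is undecidable, given a true graph, whether $Z$ causes $A'$ in some integration. This holds for every notion of agreement that follows from equality of latent projections and implies agreement up to order $4d$.

Appendix B.4 gives the proof, which uses the graph in Table 2. The common cause $E$ forces two hidden lag sets to coincide. Any effect of $Z$ on $A'$ then supplies the shift $v$.

**Table 2.** The graph $\mathcal H(X,v)$. Omitting the second row gives the graph $\mathcal H(X)$.

| Edges | Lags |
|---|---|
| $A\to C,\ A'\to C'$ | $X$ |
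| $Z\to A'$ | $v+1$ |
| $I\to E,\ E\to A,\ E\to A',\ Z\to A,\ Z\to O,\ A'\to O'$ | $1$ |
| $C\to Y,\ C'\to Y'$ | $J$ |
| $O\leftrightarrow C$ | $U$ |
| $O'\leftrightarrow C'$ | $U-1$ |
| $C\leftrightarrow C'$ | $\mathbb Z\setminus F$ |
| $O\leftrightarrow O'$ | $d+1+M\mathbb Z$ |
| $O\leftrightarrow C',\ O'\leftrightarrow C$ | $\mathbb Z$ |
| $V\leftrightarrow V$ for $V\in\{O,O',C,C'\}$ | $\mathbb Z\setminus\{0\}$ |

## 6. Decidable cases

Although a marginal model contains infinitely many statements, a proposed integration can always be checked.

**Proposition 9.**

(a) It is decidable whether two given ts-DAGs agree on a given set of series, and whether they agree up to a given order.

(b) If both the maximal lag and the number of latent series of an integration are bounded, then all tasks in Theorems 6 and 8 can be performed, for any design.

(c) Suppose agreement is required only among the nodes at times $0,\dots,\tau$. Then the PAGs of all integrations on this window can be listed, with no bound on lags or latent series.

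(d) With a single dataset, tasks (i) and (iv) can be performed.

(e) Task (i) of Theorem 6 is equivalent to the halting problem. No computable function of the input bounds the size of a smallest integration, where size is the number of series plus the maximal lag.

The proof is in Appendix B.5. Part (a) rests on the decision procedure of Büchi (1962), and part (c) on the characterisation of Gerhardus (2024). Parts (b) and (c) provide sound and complete versions of the tIOD by exhaustive search. Part (d) shows that the number of datasets in Theorem 6 cannot be reduced.

## 7. Discussion

We have shown that the completeness of the IOD and the simple tIOD does not carry over to stationary time series. A complete method must restrict the problem, for example by using only a finite window or by bounding the size of the graph. Assuming a maximal lag is not enough when latent series are allowed, since these can act as delay lines.

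These are worst-case results. The constants $d$ and $\kappa$ come from a universal machine and are large. Sound but incomplete methods remain possible, and Example 1 suggests that they can be very informative.

Two questions remain open. First, our constructions use latent series, and we do not know whether the problem is decidable when $\mathbf V$ is causally sufficient. Second, for finite conditioning sets, Theorem 8 shows undecidability of a causal query. It does not settle whether the mere existence of an integration is then decidable.

## Appendix A. Terminology

**Separation.** Walks are finite and may repeat nodes. An interior occurrence of a node is a *collider* if both adjacent edges have an arrowhead at it. A walk is *open* given $\mathbf S$ if its colliders lie in $\mathbf S$ and all its other nodes lie outside $\mathbf S$. For distinct $\alpha,\beta\notin\mathbf S$, we have $\alpha\perp\beta\mid\mathbf S$ if no open walk joins them. This is equivalent to the usual path definition of d- and m-separation. We write $\alpha\sim\beta$ if the empty set does not separate $\alpha$ and $\beta$.

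Every node counts as its own ancestor and descendant. Nodes joined by a bidirected edge are *siblings*. We use the following observation to read off separations.

**(S)** Suppose $\mathbf S$ contains all parents of $\alpha$, and no descendant of $\alpha$ or of a sibling of $\alpha$. Then every open walk from $\alpha$ ends at such a descendant.

Indeed, the walk cannot start towards a parent. After any other first step it can only follow directed edges forwards.

**Treks.** A *trek* is a walk without colliders. Thus $\alpha\sim\beta$ if and only if a trek joins them. The following facts are used without further comment.

- Subwalks of a trek are treks, and each node of a trek is an ancestor of one of its ends.
- Prolonging a trek by a directed path out of one of its ends gives a trek.
- If $\alpha\perp\beta\mid\mathbf S$, then every trek between $\alpha$ and $\beta$ meets $\mathbf S$.

**Latent projection.** Call the nodes outside a chosen set *hidden*. The projection onto this set has $\alpha\to\beta$ if there is a directed path from $\alpha$ to $\beta$ with hidden interior. It has $\alpha\leftrightarrow\beta$, for $\alpha\neq\beta$, if they are joined by a trek with hidden interior and arrowheads at both ends. Projection preserves separations and ancestral relations among the remaining nodes, and it can be carried out in stages (Verma and Pearl, 1990; Richardson et al., 2023). These facts extend to our infinite graphs because each walk lies in a finite subgraph.

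**Periodic sets.** A subset of $\mathbb N$ is *eventually periodic* if it equals $L_0\cup(L_1+p\mathbb N)$ for finite sets $L_0,L_1$ and some $p\ge1$. It is presented by these data. The step $p$ can be replaced by any multiple of it.

## Appendix B. Proofs

### B.1 Proof of Proposition 5

**The machine.** Let $\mathsf T$ be a deterministic machine with tape cells $1,2,\dots$ that never moves left of cell 1. Initially its head is on cell 1, which is blank and is followed by a bit $b$, the word $\omega$, and blanks.

If $b=0$, the machine stops at once. If $b=1$, it simulates the universal machine on $\omega$, visits a new cell after each simulated step, and stops if the simulation does. A stopped machine keeps its configuration forever. Thus $\mathsf T$ visits finitely many cells if and only if $b=0$ or $\omega$ halts.

Let $\Sigma$ consist of the tape symbols, the head symbols (pairs of a state and a tape symbol), a wall $\#$, a start sign $\triangleright$ and a marked blank $*$. Let $\eta$ be the initial head symbol. Define a partial map $f:\Sigma^3\to\Sigma\setminus\{*,\triangleright\}$ as follows.

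- If the middle symbol is $\#$, the value is $\#$, unless a neighbour is a head symbol that is about to move onto it. In that case $f$ is undefined.
- If the middle symbol is neither $\#$ nor $\triangleright$, and the triple has at most one head symbol, the value is the content of the middle cell after one step. Here $*$ is treated as an ordinary blank.
- Otherwise $f$ is undefined.

**Tiles.** A *tile* is a triple in $\Sigma^3$ together with a parity bit. The $k$-th tile of a word $x_0x_1\dots$ is $(x_k,x_{k+1},x_{k+2})$ with parity $k\bmod2$. We define two relations, each containing only pairs of tiles of different parity.

- $(\sigma,\sigma')\in H$ if the triples have the form $(x_0,x_1,x_2)$ and $(x_1,x_2,x_3)$, where $x_3\in\{*,\#\}$ whenever $x_2=*$.
- $(\sigma,\sigma')\in K$ if $\sigma'$ does not contain $\triangleright$, and its middle symbol is the value of $f$ on the triple of $\sigma$.

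Let $\pi_b$ be the word $\triangleright\,\#\,\eta\,b\,\omega\,*$. For $k\le|\omega|+2$, let $T_k$ consist of the $k$-th tiles of the words $\pi_b$, $b\in B$. For larger $k$, let $T_k$ contain all tiles. Note that $T_0$ has exactly one element.

**Encoding.** Identify the tiles with $1,\dots,N$ and put $d=2^{N+1}$. The differences $2^\sigma-2^{\sigma'}$ have absolute value less than $d/2$, and a non-zero difference determines the ordered pair $(\sigma,\sigma')$. Set
$$U=\{kM+2^\sigma:k\in\mathbb N,\ \sigma\in T_k\},$$
and call the elements with a given $k$ the $k$-th *block*. Let $\ell_b=M+2^\sigma$, where $\sigma$ is tile number 1 of $\pi_b$. This tile has the triple $(\#,\eta,b)$. Let $F$ consist of the following numbers and their negatives:
$$2^\sigma-2^{\sigma'}\ \ (\sigma\ne\sigma'),\qquad M+2^{\sigma'}-2^\sigma\ \ ((\sigma,\sigma')\notin H),\qquad d+2^\sigma-2^{\sigma'}\ \ ((\sigma,\sigma')\notin K).$$
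None of $d,F,\ell_0,\ell_1$ depends on $\omega$ or $B$.

A set $X\subseteq U$ is spanning if and only if it meets every block. Indeed, if it meets every block, then it contains $\min U$ and has gaps below $4d$. Hence $X+J$ and $U+J$ both consist of all integers above $\min U$. Conversely, $kM+2d+1\in X+J$ forces $X$ to meet $[kM-2d+1,\,kM+2d]$, and this interval meets only block $k$.

Now let $X,X'$ be spanning with $(X'-X)\cap F=\emptyset$. By the first family in $F$, in each block every element of $X$ equals every element of $X'$. Hence
$$X=X'=\{kM+2^{\sigma_k}:k\in\mathbb N\}\quad\text{for some tiles }\sigma_k\in T_k.\tag{1}$$

Let $X$ have the form (1), and write $v=wM+d$ with $w\in\mathbb Z$. We claim that
$$(X-X)\cap F=\emptyset\iff(\sigma_k,\sigma_{k+1})\in H\text{ for all }k\ge0,\tag{2}$$
$$(X+v-X)\cap F=\emptyset\iff(\sigma_k,\sigma_{k+w})\in K\text{ whenever }k\ge0\text{ and }k+w\ge0.\tag{3}$$
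To see this, round to the nearest multiple of $d$. The three families in $F$ round to $0$, $\pm3d$ and $\pm d$, respectively.

Elements of $X-X$ round into $3d\mathbb Z$. So the only ones that can lie in $F$ are $\pm(M+2^{\sigma_{k+1}}-2^{\sigma_k})$. Elements of $X+v-X$ round into $d+3d\mathbb Z$. So the only ones that can lie in $F$ are $d+2^{\sigma_k}-2^{\sigma_{k+w}}$. Pairs in $H$ or $K$ have distinct entries and are therefore determined by their differences. This proves (2) and (3).

**Part (a).** The first claim is (1). For $X^*$, take the tiles of $\pi_b$ followed by infinitely many symbols $*$, for some $b\in B$, and apply (2).

**Part (b).** Choose an even $m\ge|\omega|+3$ such that $\mathsf T$ stays within cells $1,\dots,m-1$. Let $\rho_i$ be the contents of the first $m$ cells after $i$ steps. In $\rho_0$, write the blanks after $\omega$ as $*$. The word
$$x=\triangleright\,\#\rho_0\,\#\rho_1\,\#\rho_2\cdots$$
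begins with $\pi_b$. It is eventually periodic because $\mathsf T$ is deterministic and passes through finitely many configurations.

With the odd number $w=m+1$, we have $x_{k+w}=f(x_{k-1},x_k,x_{k+1})$ for all $k\ge1$. So the tiles of $x$ satisfy the right-hand sides of (2) and (3), and give the required solution. For $b=0$ all of this is explicit.

**Part (c).** Let $(X,v)$ be a solution. By (1) and (2), the $\sigma_k$ are the tiles of a word $x$ that begins with $\pi_b$ for some $b\in B$. Thus $X$ contains $\ell_b$ and not $\ell_{1-b}$.

If $w\le0$, then (3) gives $(\sigma_{-w},\sigma_0)\in K$. This is impossible because $\sigma_0$ contains $\triangleright$. So $w\ge1$, and for every $k\ge1$ the value $f(x_{k-1},x_k,x_{k+1})$ is defined and equals $x_{k+w}$. In particular, $x_k\ne*$ for $k>w$. The run of symbols $*$ that starts at the end of $\pi_b$ is therefore finite. By the definition of $H$, it is followed by a wall $x_j=\#$.

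Hence $x_1\dots x_j$ is the initial configuration between two walls. By induction on $i$, the word $x_{1+iw}\dots x_{j+iw}$ is the configuration after $i$ steps between two walls. The head cannot move onto either wall, since $f$ is defined at both. So $\mathsf T$ visits finitely many cells, which means that $b=0$ or $\omega$ halts. ∎

### B.2 Three graphical lemmas

**Lemma 10.** In a ts-DAG, let $\alpha\sim\beta$ and $\alpha\perp\beta\mid\mathbf S$. Suppose that $\gamma\in\mathbf S$ is strictly later than $\alpha$, and that $\alpha\not\sim\gamma'$ for all other $\gamma'\in\mathbf S$. Then $\gamma$ is an ancestor of $\beta$.

*Proof.* A trek between $\alpha$ and $\beta$ meets $\mathbf S$, and can do so only at $\gamma$. So $\gamma$ is an ancestor of $\alpha$ or of $\beta$. The time order excludes the former. ∎

**Lemma 11.** Let $U\subseteq\{2,3,\dots\}$ and let $J$ be a finite set of positive integers. In a ts-DAG, let $\gamma$ be a node at time at most 1, outside the series $A,C,Y$. Suppose that

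- $\gamma\sim A_0$, and $\gamma\sim C_\ell$ only if $\ell\in U$;
- for each $t\in U+J$, $A_0$ is an ancestor of $Y_t$ and $\gamma\perp Y_t\mid C_{t-J}$.

Then $X=\{\ell:A_0\text{ is an ancestor of }C_\ell\}$ satisfies $X\subseteq U$ and $X+J=U+J$.

*Proof.* Fix a trek between $\gamma$ and $A_0$. All its nodes have time at most 1. Prolonging it to $C_\ell$, for $\ell\in X$, shows that $X\subseteq U$.

For $t\in U+J$, prolong it by a directed path from $A_0$ to $Y_t$. The resulting trek contains some $C_\ell$ with $\ell\in t-J$. Then $\gamma\sim C_\ell$, so $\ell\in U$ and $\ell\ge2$. Hence $C_\ell$ lies on the directed path. Thus $\ell\in X$ and $t\in X+J$. ∎

**Lemma 12.** Let $U=U(\omega,B)$, let $X\subseteq U$ be eventually periodic, and let $v>0$. For each of $\mathcal G(X,v)$, $\mathcal H(X)$ and $\mathcal H(X,v)$, one can compute a ts-DAG having that graph as its latent projection. It can be chosen with edges at lag 1 only. For $\mathcal G(X,v)$, it can instead be chosen with at most $\kappa$ latent series, where $\kappa$ is a constant.

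*Proof.* Finitely many directed edges at positive lags need no latent series. For the other edges we use three building blocks, each with its own latent series $\Lambda$ and, if needed, $\Lambda'$.

1. Let $k\ge0$. Take $\Lambda\to V$ at lag 1 and $\Lambda\to V'$ at lag $k+1$. This projects to $V\leftrightarrow V'$ at lag $k$.
2. Let $L\subseteq\{2,3,\dots\}$ be finite. Take $V\to\Lambda$ at lags $L-1$, $\Lambda\to\Lambda$ at lag $p$, and $\Lambda\to V'$ at lag 1. This projects to $V\to V'$ at lags $L+p\mathbb N$, together with $V'\leftrightarrow V'$ at lags $p\mathbb Z\setminus\{0\}$.
3. Let $k\ge1$. Take $\Lambda\to V$ at lag 1, $\Lambda\to\Lambda'$ at lag $k$, $\Lambda'\to\Lambda'$ at lag $p$, and $\Lambda'\to V'$ at lag 1. This projects to $V\leftrightarrow V'$ at lags $k+p\mathbb N$, together with $V'\leftrightarrow V'$ at lags $p\mathbb Z\setminus\{0\}$.

Bidirected edges at negative lags are obtained by exchanging $V$ and $V'$. Every lag set in Tables 1 and 2 is a finite union of the lag sets above. It remains to check that the additional edges $V'\leftrightarrow V'$ already appear in the tables.

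In Table 2, $V'$ is one of $O,O',C,C'$, so this is immediate. In Table 1, $V'$ is $C$ or $Q$. Take every step $p$ to be a multiple of $P$. Then the additional edges appear in the table because $P>\max F$.

In Table 1, each directed row needs at most one latent series, and so does $A\leftrightarrow A$. The other bidirected rows depend only on the constants $F$ and $P$. This gives $\kappa$.

Finally, an edge at lag $\ell>1$ can be replaced by a chain of lag 1 edges through $\ell-1$ new latent series. This does not change the projection. ∎

### B.3 Proof of Theorem 6

Fix $U=U(\omega,B)$.

**Lemma 13.** The projection of $\mathcal G(X,v)$ onto $\mathbf V_1$ is the same graph $\mathcal G_1$ for all spanning $X$ and all $v\ne0$. Its projection onto $\mathbf V_2$ is the same graph $\mathcal G_2$ for all admissible $(X,v)$.

*Proof.* For $\mathbf V_1$ the hidden series are $R$ and $C$. The projection has the following edges:

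- $I\to A$, $O\to A$, $W\to W$, $A\to Q$ and $Q\leftrightarrow Q$ as in Table 1;
- $A\to Y$ at lags $X+J=U+J$;
- $O\to Y$, $W\to Y$, $Q\leftrightarrow Y$ and $Y\leftrightarrow Y$, at lags that involve neither $X$ nor $v$;
- a bidirected edge between any two distinct nodes of $A_{\mathbb Z}\cup W_{\mathbb Z}$, due to $R$.

The last item includes $A\leftrightarrow A$ at lags $\pm v$. This proves the first claim.

For $\mathbf V_2$ the hidden series are $I$, $A$ and $W$. Each node of $I$ has a single child and contributes nothing. Treks through $W$ give $R\to C$ at all lags $\ge2$. They also give $C\leftrightarrow C$ at non-zero multiples of $P$, which are already in Table 1. Treks through $A$ give:

- $R\to C$ and $O\to C$ at lags $X+1$, which are already present because $X\subseteq U$;
- $C\leftrightarrow C$ at the non-zero lags in $X-X$ and $\pm(X+v-X)$, which are already present by admissibility;
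- edges $C\leftrightarrow Q$, which are already present;
- $R\to Q$ and $O\to Q$ at lags $1+M+M\mathbb N$;
- $Q\leftrightarrow Q$ at the non-zero lags in $M\mathbb Z\cup(\pm v+M\mathbb Z)=d\mathbb Z$.

So $\mathcal G_2$ has the edges of Table 1 within $\mathbf V_2$, the edges $R\to C$ at lags $\ge2$, and the edges in the last two items. None of these depends on $(X,v)$. ∎

We need the following properties of $\mathcal G_1$.

**(1a)** For $t\in U+J$, we have $I_{-1}\sim Y_t$ and $I_{-1}\perp Y_t\mid A_{\mathbb Z}\cup W_{\mathbb Z}\cup O_{\mathbb Z}$. The only node $\gamma$ of this conditioning set with $I_{-1}\sim\gamma$ is $A_0$.

**(1b)** $O_r\sim A_t$ if and only if $t=r+1$.

**(1c)** $Q_0\perp Q_d\mid A_{M\mathbb Z}$ and $Q_0\perp Q_d\mid A_{d+M\mathbb Z}$.

We also need the following properties of $\mathcal G_2$.

**(2a)** $O_{-1}\sim C_\ell$ if and only if $\ell\in U$. Moreover, $O_{-1}\perp Y_t\mid C_{t-J}$ for all $t$, and $O_{-1}\not\sim R_r$ for all $r$.

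**(2b)** $C_t\perp C_{t+k}\mid R_{\mathbb Z}\cup O_{\mathbb Z}$ for all $t$ and all $k\in F$.

**(2c)** $Q_0$ and $Q_d$ are not separated by $R_{\mathbb Z}$.

**(2d)** $R_r\perp Q_0\mid R_{\mathbb Z}\setminus\{R_r\}$ unless $r\equiv-1\pmod M$.

**(2e)** $R_{r-1}\sim R_r$, and $R_{r'}\perp R_r\mid R_{r-1}$ for $r'<r-1$.

To verify these, note that nodes of $I$ and $O$ have no arrowheads. They are therefore joined by treks exactly to their descendants, which gives the marginal statements in (1a), (1b) and (2a). The connections in (2c) and (2e) are single edges.

The conditional separations follow from (S). Take $\alpha=Y_t$ in (1a) and (2a), $\alpha=Q_0$ or $Q_d$ in (1c), $\alpha=C_t$ in (2b), and $\alpha=R_r$ in (2e). Here we use that $Q$ and $Y$ have no children, that the children of $C$ lie in $Y$, and that $d\notin P\mathbb Z$.

For (2d), consider an open walk from $R_r$ to $Q_0$ after its last visit to $R_r$. It cannot enter $R_{r-1}$, which would be a non-collider. It cannot enter $R_{r+1}$, from which it would have to return. So it moves to a child in $C$ or $Q$ and then follows directed edges. Thus $Q_0$ is a child of $R_r$, and $r\equiv-1\pmod M$.

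**Lemma 14.** Let $\mathcal D$ be any ts-DAG satisfying (1a)–(1c) and (2a)–(2e). Let $X=\{\ell:A_0\text{ is an ancestor of }C_\ell\text{ in }\mathcal D\}$. Then $(X,v)$ is a solution for some $v$.

*Proof.* *Step 1: $X$ is spanning.* By (1a) and Lemma 10, $A_0$ is an ancestor of $Y_t$ for all $t\in U+J$. By (1b) and (2a), Lemma 11 applies with $\gamma=O_{-1}$.

*Step 2: no node of $A$ has a descendant in $R_{\mathbb Z}\cup O_{\mathbb Z}$.* By stationarity it suffices to consider $A_0$. If $A_0$ were an ancestor of $R_r$, then $O_{-1}\sim A_0$ would give $O_{-1}\sim R_r$, contrary to (2a). If it were an ancestor of $O_r$, then $r\ge0$ and $O_r\sim A_0$, contrary to (1b).

*Step 3: for each $r$, there is a trek between $R_{r-1}$ and $R_r$ that has an arrowhead at $R_r$ and no interior node in $R_{\mathbb Z}$.* By (2e), some trek joins $R_r$ to an earlier node $R_{r'}$. Take a shortest such trek, over all $r'<r$. Its nodes have time at most $r$, so by minimality no interior node lies in $R_{\mathbb Z}$. Then (2e) forces $r'=r-1$. The trek has an arrowhead at $R_r$ because $R_r$ is not an ancestor of $R_{r-1}$.

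*Step 4: some trek between $Q_0$ and $Q_d$ avoids $R_{\mathbb Z}$.* By (2c), some walk from $Q_0$ to $Q_d$ is open given $R_{\mathbb Z}$. Suppose it has a collider, and let $R_r$ be the first one.

The segment from $Q_0$ to this collider is open given $R_{\mathbb Z}\setminus\{R_r\}$. By (2d), $r\equiv-1\pmod M$. Now continue the segment with the trek from Step 3. This gives a walk from $Q_0$ to $R_{r-1}$ whose only collider is $R_r$, and which is open given $R_{\mathbb Z}\setminus\{R_{r-1}\}$. By (2d) again, $r-1\equiv-1\pmod M$, a contradiction.

So the original walk has no collider. Being open, it avoids $R_{\mathbb Z}$.

*Step 5: the shift.* By (1c), the trek from Step 4 contains nodes $A_s$ and $A_t$ with $s\equiv0$ and $t\equiv d\pmod M$. Put $v=t-s\in d+M\mathbb Z$, and let $\pi$ be the subwalk between these nodes. A node of $O$ on $\pi$ would be joined by treks to both $A_s$ and $A_t$, contrary to (1b). So $\pi$ avoids $R_{\mathbb Z}\cup O_{\mathbb Z}$.

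*Step 6: admissibility.* Let $\ell,\ell'\in X$. Directed paths from $A_0$ form a trek between $C_\ell$ and $C_{\ell'}$. By stationarity, $\pi$ can be prolonged by directed paths to a trek between $C_{s+\ell}$ and $C_{t+\ell'}$. Both treks avoid $R_{\mathbb Z}\cup O_{\mathbb Z}$, by Steps 2 and 5. By (2b), and since $0\notin F$, neither $\ell'-\ell$ nor $\ell'+v-\ell$ lies in $F$. ∎

*Proof of Theorem 6.* We identify each graph $\mathcal G(X,v)$ with a ts-DAG provided by Lemma 12.

For (i), take $B=\{1\}$, $\mathcal D_1=\mathcal G(U,d)$ and $\mathcal D_2=\mathcal G(\emptyset,d)$. Both can be computed from $\omega$. The set $U$ is spanning and the pair $(\emptyset,d)$ is admissible. So, by Lemma 13, $\mathcal D_i$ projects onto $\mathbf V_i$ as $\mathcal G_i$.

If $\omega$ halts, take the solution $(X,v)$ of Proposition 5(b). By Lemma 13, $\mathcal G(X,v)$ is an integration. Conversely, any integration satisfies (1a)–(2e), so it yields a solution by Lemma 14. Then $\omega$ halts by Proposition 5(c). Thus an integration exists if and only if $\omega$ halts.

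For (ii)–(iv), take $B=\{0,1\}$. Let the true graph be $\mathcal G(X,v)$ for the computable solution with $b=0$. Its projections are $\mathcal G_1$ and $\mathcal G_2$. There are two cases.

- Suppose $\omega$ does not halt. By Lemma 14 and Proposition 5(c), in every integration $A_0$ is an ancestor of $C_{\ell_0}$ and not of $C_{\ell_1}$. Since $I_{-1}\sim A_0$, every integration also has $I_{-1}\sim C_{\ell_0}$.
- Suppose $\omega$ halts. The solution with $b=1$ gives an integration in which $A_0$ is an ancestor of $C_{\ell_1}$ and not of $C_{\ell_0}$. In this integration $I_{-1}\not\sim C_{\ell_0}$.

Whether $I_{-1}\sim C_{\ell_0}$ can be read from the PAG at times $-1,\dots,\ell_0$. So each of (ii), (iii) and (iv) would decide whether $\omega$ halts.

Lemma 14 holds for arbitrary ts-DAGs, and all graphs that we have constructed come from Lemma 12. The argument therefore also applies under either restriction in the theorem. ∎

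### B.4 Proof of Theorem 8

Take $B=\{1\}$, and let the true graph be $\mathcal H(X^*)$, with $X^*$ from Proposition 5(a). It is computable by Lemma 12. We show that $Z$ causes $A'$ in some integration if and only if $\omega$ halts.

**The projections.** We first show that $\mathcal H(X^*)$ has the same three projections as $\mathcal H(X,v)$, for every solution $(X,v)$ with $v>0$.

For $\mathbf V_1$, the only hidden series with descendants in $\mathbf V_1$ is $C$. The projection has $I\to E$, $E\to A$, $Z\to A$ and $Z\to O$ at lag 1, and $A\to Y$ at lags $U+J$. Its other edges are bidirected edges within $O_{\mathbb Z}\cup Y_{\mathbb Z}$, which do not depend on $(X,v)$.

For $\mathbf V_2$, the hidden series with descendants in $\mathbf V_2$ are $C'$, $I$ and possibly $Z$. Each node of $I$ or $Z$ reaches at most one node of $\mathbf V_2$ by a directed path with hidden interior, so it contributes nothing. The projection has $E\to A'$ and $A'\to O'$ at lag 1, and $A'\to Y'$ at lags $U+J$. Its other edges are bidirected edges within $O'_{\mathbb Z}\cup Y'_{\mathbb Z}$, which do not depend on $(X,v)$.

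For $\mathbf V_3$, hidden nodes have no siblings and no ancestors in $\mathbf V_3$. So they only contribute bidirected edges. Up to time shifts, these join two nodes within one of the sets
$$C_X\cup C'_X\cup\{O'_1\},\qquad \{O_0\}\cup C_X\cup C'_{X+v}\cup\{O'_{v+1}\},$$
which are reached from $E_{-1}$ and $Z_{-1}$, respectively. For $\mathcal H(X^*)$, replace $X$ by $X^*$ and omit the terms involving $v$. All these edges are already in Table 2, by admissibility or by the choice of $X^*$. So the projection is the part of Table 2 within $\mathbf V_3$.

If $\omega$ halts, Proposition 5(b) and Lemma 12 therefore give an integration $\mathcal H(X,v)$ in which $Z$ causes $A'$.

**The converse.** Let $\mathcal D$ agree with the true graph up to order $4d$ on all three datasets. Each statement used below can be read from the projections just described, and has at most $|J|=4d$ conditioning nodes.

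We have $I_{-2}\sim A_0$ and $I_{-2}\perp A_0\mid E_{-1}$. By Lemma 10, $E_{-1}$ is an ancestor of $A_0$ in $\mathcal D$. Since $E_{-1}\sim A'_0$, it follows that $A_0\sim A'_0$.

Let $t\in U+J$. We have $E_{-1}\sim Y_t$ and $E_{-1}\perp Y_t\mid A_0$. (Conditioning on $A_0$ only opens the way to $Z_{-1}$ and $O_0$.) Likewise, $E_{-1}$ is connected to $Y'_t$ and to $O'_1$, and is separated from each by $A'_0$. By Lemma 10, $A_0$ is an ancestor of $Y_t$, and $A'_0$ is an ancestor of $Y'_t$ and of $O'_1$.

The first two datasets give $O_0\sim A_0$ and $O'_1\sim A'_0$. By the third, each of $O_0\sim C_\ell$ and $O'_1\sim C'_\ell$ holds only for $\ell\in U$. It also gives $O_0\perp Y_t\mid C_{t-J}$ and $O'_1\perp Y'_t\mid C'_{t-J}$. Hence Lemma 11 applies twice, and the sets
$$X=\{\ell:A_0\text{ is an ancestor of }C_\ell\},\qquad X'=\{\ell:A'_0\text{ is an ancestor of }C'_\ell\}$$
are spanning.

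In the third dataset, $C_t\sim C'_{t+k}$ only if $k\notin F$. Since $A_0\sim A'_0$, we obtain $(X'-X)\cap F=\emptyset$. By Proposition 5(a), $X=X'$.

Now suppose that $Z$ causes $A'$ in $\mathcal D$. By stationarity, $Z_{-1}$ is an ancestor of $A'_v$ for some $v$. The first dataset gives $Z_{-1}\sim O_0$ and $Z_{-1}\sim A_0$. Prolonging these treks gives
$$O_0\sim O'_{v+1}\qquad\text{and}\qquad A_0\sim A'_v.$$
By the third dataset, the first relation forces $v\in d+M\mathbb Z$. The second gives $C_\ell\sim C'_{v+\ell'}$ for all $\ell,\ell'\in X$, so $(X+v-X)\cap F=\emptyset$. Thus $(X,v)$ is a solution, and $\omega$ halts by Proposition 5(c). ∎

### B.5 Proof of Proposition 9

**(a)** The monadic second-order theory of $(\mathbb N,<)$ is decidable (Büchi, 1962). So is that of $(\mathbb Z,<)$, by coding negative and non-negative integers as odd and even numbers.

A set of nodes of a given ts-DAG is a finite tuple of subsets of $\mathbb Z$, and its edges are defined by finitely many equations $t'=t+\ell$. Call a node, together with the edge mark by which a walk has arrived at it, a *state*. Whether an open walk may pass from one state to another is a first-order condition in $\mathbf S$.

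An open walk leads from $\alpha$ to $\beta$ if and only if a state at $\beta$ belongs to every set of states that contains the first steps from $\alpha$ and is closed under permitted steps. This is a monadic second-order formula in $\alpha$, $\beta$ and $\mathbf S$. Agreement, with or without a bound on $|\mathbf S|$, is therefore a sentence of a decidable theory.

The same argument decides individual separations given finite sets, ancestral relations, and whether one series causes another. In particular, the PAG of a given ts-DAG on a finite window is computable.

**(b)** Up to the names of latent series there are finitely many candidates. Keep those that pass the check in (a), and evaluate the query on each.

**(c)** By Gerhardus (2024, Theorem 1), the maximal ancestral graph of any ts-DAG over $\mathbf V$ at times $0,\dots,\tau$ is also that of a canonical ts-DAG. This canonical graph has lags at most $\tau$, and at most one latent series for each ordered pair of series in $\mathbf V$ and each lag in $\{0,\dots,\tau\}$. It therefore suffices to search the finitely many ts-DAGs with lags at most $\tau$ and at most $|\mathbf V|^2(\tau+1)$ latent series.

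**(d)** The graph $\mathcal D_1$ is itself an integration, and every integration has the same PAG as $\mathcal D_1$ on each window.

**(e)** By (a), one can enumerate all ts-DAGs and stop at the first integration. So task (i) reduces to the halting problem. The proof of Theorem 6 gives the converse reduction. A computable bound on the size of a smallest integration would make task (i) decidable by (b). ∎
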